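# Popular MOEAs Are Approximation Schemes: Proven Guarantees for Multi-Objective Spanning Trees and Matroid Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Popular multi-objective evolutionary algorithms (MOEAs) were recently shown to approximate the exponentially large Pareto front of the LargeFront benchmark efficiently, whereas the GSEMO cannot. Much less is known for classic NP-hard problems. For the multi-objective minimum spanning tree problem with $d$ weights per edge, the best ratio proven for any MOEA is $d$. For $d=2$, this bound has stood for two decades.

We prove that the SMS-EMOA and the NSGA-III compute a $(1+\varepsilon)$-approximation of the whole Pareto front in expected polynomial time, for all fixed $d$ and $\varepsilon$. This holds for arbitrarily large weights and for the bases of any matroid. For $d=2$, we prove the same for the SPEA2 and the NSGA-II (with current crowding distance). The algorithms use ordinary bit-wise mutation. The fitness consists of the logarithms of the weights and the classic helper objective, the number of connected components. In contrast, the GSEMO can need exponential time even for an exponentially large ratio.

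The main ingredient is a structural theorem: every population that cannot be noticeably improved by flipping $O(d^3/\varepsilon^3)$ bits of one individual is a $(1+\varepsilon)$-approximation.

## 1 Introduction

The runtime analysis of multi-objective evolutionary algorithms (MOEAs) has started to address how well the algorithms used in practice approximate a Pareto front that is too large to store. The first guarantees concerned OneMinMax [ZD25, DZD25, ADKL25]. Li, Zhang, Zheng, and Doerr [LZZD25] then studied the LargeFront benchmark, whose front has exponential size. They proved that the NSGA-II [DPAM02], NSGA-III [DJ14], SMS-EMOA [BNE07], and SPEA2 [ZLT01] approximate it in polynomial time, a task for which the GSEMO needs exponential time [HN09]. A similar result for the MOEA/D followed [TZD26]. Li et al. left open whether the advantage extends to general problem classes. Their benchmark is special in that every search point is Pareto optimal, so an algorithm only has to spread its population.

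The best-studied NP-hard problem in the theory of MOEAs is the multi-objective minimum spanning tree problem. For two weights per edge, Neumann [Neu07] showed that the GSEMO finds the extremal points of the convex hull of the front in pseudo-polynomial time. These points form a 2-approximation. Cerf et al. [CDH+23] proved the same for the NSGA-II, with a population size proportional to the largest weight. Do et al. [DNNS23] obtained ratio $d$ in polynomial time for $d$ weights and arbitrary matroids, using an MOEA/D with a decomposition tailored to the instance. Recently, Tavassoli Kejani et al. [TSN26] went beyond the extremal points for instances with two or three distinct weight values.

All of these guarantees for general instances come from the extremal points, which can leave wide parts of the front uncovered. Arbitrary accuracy is known for problem-specific algorithms [RG96, PY00, GRSZ14] and, on shortest paths, for an evolutionary algorithm designed for that problem [Hor10]. To the best of our knowledge, no MOEA has been shown to beat ratio $d$ on general spanning tree instances.

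**Our contributions:** We prove that popular MOEAs are polynomial-time randomized approximation schemes for multi-objective minimum spanning trees and, more generally, minimum weight matroid bases. We treat infeasibility as an additional objective rather than as a penalty, as Neumann and Wegener [NW06] did for a single weight.

- Every population that is approximately closed under flipping $O(d^3/\varepsilon^3)$ bits is a $(1+\varepsilon)$-approximation of the whole front (Theorem 5). This statement is false when infeasibility is penalized (Proposition 6).
- For every fixed $d$ and $\varepsilon$, the SMS-EMOA and the NSGA-III reach ratio $1+\varepsilon$ in expected time polynomial in the input length (Theorems 14 and 12). For $d=2$, so do the NSGA-II and the SPEA2 (Theorems 10 and 16). The accuracy enters only through the population size and the number of reference points. For the SMS-EMOA, the population size is polynomial also in $1/\varepsilon$.
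- The GSEMO needs exponential time on some spanning tree instances, both in our model and in that of [Neu07] (Theorem 3). Hence the separation of [LZZD25] holds on a classic problem, and the pseudo-polynomial bound of [Neu07] cannot be made polynomial.

Section 2 introduces the problem and states the lower bound. Section 3 contains the general results, which Section 4 applies to the four algorithms. Section 5 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Approximate Dominance and Stable Populations

We minimize a vector-valued function $f$ on $\{0,1\}^m$ and identify bit strings with subsets of an $m$-element set $E$. Inequalities between vectors, and the addition of a scalar to a vector, are meant componentwise. A solution $z$ *dominates* $y$ if $f(z)\le f(y)$ and $f(z)\ne f(y)$. Following [LTDZ02], $z$ *$\delta$-dominates* $y$ if $f(z)\le f(y)+\delta$. Along a chain of such relations, the slacks add up.

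**Definition 1.** *A population $P$ is $(k,\delta)$-stable if every solution within Hamming distance $k$ of a member of $P$ is $\delta$-dominated by a member of $P$.*

This is an approximate version of the Pareto local optimum sets of [PSS07].

### 2.2 The Multi-Objective Minimum Weight Base Problem

An instance consists of a matroid on $E$, with $m=|E|\ge2$, rank function $\operatorname{rk}$, and rank $r\ge1$, together with weight vectors $w(e)\in\{1,\dots,w_{\max}\}^d$, where $d\ge2$. We write $w(x)=\sum_{e\in x}w(e)$ and $W=mw_{\max}$. A set $x$ is *spanning* if $\operatorname{rk}(x)=r$. For the edges of a connected graph, the bases are the spanning trees, and $r-\operatorname{rk}(x)$ is the number of connected components minus one.

**Definition 2.** *The fitness function is $f=(f_0,f_1,\dots,f_d)$ with $f_0(x)=r-\operatorname{rk}(x)$. The other objectives, and a tolerance vector $b(B)$ for each base $B$, are given on one of two scales.*

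- *Logarithmic scale: $f_i(x)=\ln(1+w_i(x))$ and $b_i(B)=w_i(B)$.*
- *Linear scale: $f_i(x)=w_i(x)/(rw_{\max})$ and $b_i(B)=rw_{\max}$.*

*A population is an $\varepsilon$-approximation if, for every base $B$, it contains a spanning set $x$ with $w(x)\le w(B)+\varepsilon\,b(B)$.*

Any base contained in such an $x$ satisfies the same bound. On the logarithmic scale, which has been used with the hypervolume in [FBVI11], we thus obtain the usual multiplicative $(1+\varepsilon)$-approximation. The linear scale gives an additive approximation, as studied in [LZZD25]. Our results hold on both scales unless stated otherwise. All objective values lie in $[0,U]$, where
$$U=m+\ln(1+W)\ge\max\{3,\,r+1\}.$$

The works [Neu07, CDH+23] use a *penalty model* instead. There, the fitness of a spanning tree is its weight vector, and every spanning tree dominates every edge set that is not one.

The *runtime* is the number of fitness evaluations. *Bit-wise mutation* flips each bit independently with probability $1/m$. The GSEMO starts from one random solution, repeatedly mutates a uniformly chosen member of its population, and keeps one solution for each non-dominated objective vector found. It fails in both models.

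**Theorem 3.** *For each of the following statements and every $n\ge2$, there is a multigraph with at most $2n$ edges, $d=2$, and $w_{\max}\le2^{2n+2}$ on which the statement holds with probability $1-2^{-\Omega(n)}$.*

*(a) The GSEMO optimizing $f$ finds no spanning set within $2^{n/300}$ evaluations.*

*(b) The GSEMO in the penalty model does not reach approximation ratio $2^n$ within $2^{n/300}$ evaluations.*

## 3 General Approximation Theorems

Fix $0<\varepsilon\le1$. Throughout the paper, let
$$\eta=\frac\varepsilon8,\qquad K=\left\lceil65\,(d/\eta)^3\right\rceil,\qquad\delta_0=\frac1{40Km^3}.$$

Classic approximation schemes guess the few heavy elements of a target base, fix them, and optimize the remaining elements [RG96, GRSZ14]. An MOEA cannot fix anything. A promising partial solution may at any time be replaced by a completely different set with similar objective values, and the heavy elements need not fit that set.

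The following lemma resolves this difficulty. It provides a potential $\Psi$ that depends only on the objective vector. Two-bit flips drive the potential down, and one small set $H$ completes *every* solution of low potential.

**Lemma 4.** *For every base $B^*$, there are a set $H\subseteq E$ with $|H|\le K$ and a function $\Psi:2^E\to[0,3KmW]$ with the following properties.*

*(i) If $\Psi(x)\ge\frac12$, then some $y$ within Hamming distance 2 of $x$ has $\Psi(y)\le(1-\frac1{5m})\Psi(x)$.*

*(ii) If $z$ $\delta_0$-dominates $y$, then $\Psi(z)\le(1+\frac1{10m})\max\{\Psi(y),\frac12\}$.*

*(iii) If $\Psi(x)<1$, then every $z$ that $\delta_0$-dominates $x\cup H$ is spanning and satisfies $w(z)\le w(B^*)+\varepsilon\,b(B^*)$.*

The potential has two parts. The first is a weighted sum of the weights minus a reward for each unit of rank. The reward lies in a gap between the element costs, which forces every near-minimizer to span all cheap elements, whichever elements it actually contains. The second part is a convex term that steers the weight vector to the right place among these near-minimizers.

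**Theorem 5.** *Every non-empty $(K,\delta_0)$-stable population is an $\varepsilon$-approximation.*

The theorem needs the objective $f_0$, even if linearly many bits may be flipped.

**Proposition 6.** *For every positive multiple $n$ of 4, there is a bi-objective spanning tree instance with $9n/2+3$ edges that has, in the penalty model, an $(n/2,0)$-stable population of spanning trees with approximation ratio at least $16/15$.*

An algorithm without a monotone quality measure need not reach a stable population. We therefore also give a guarantee for the following framework, in which $p_c\in[0,1)$ is a constant.

> **Algorithm 1: MOEA framework**
>
> Start with any population $P_0$ of size $N$. For $t=0,1,2,\dots$:
>
> 1. Create the offspring $Q_t$ independently. Each is, with probability at least $1-p_c$, obtained by bit-wise mutation of a uniformly chosen member of $P_t$. Otherwise it is obtained in any way, for example by crossover.
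> 2. Select $N$ members of $R_t=P_t\cup Q_t$ to form $P_{t+1}$.

**Definition 7** (Property $\mathcal B(\delta)$). *A survival selection has Property $\mathcal B(\delta)$ if, for all $t$, every member of $R_t$ is $\delta$-dominated with respect to $f$ by a member of $P_{t+1}$.*

This property takes the role of Property $\mathcal A$ in [LZZD25], but it allows losses that accumulate over time. These are harmless because the number of generations we need does not depend on $N$. Let
$$S=\lceil10m\ln(6KmW)\rceil+2,\qquad p=\frac{1-p_c}{6m^K},\qquad T=\left\lceil\frac{2S}p\right\rceil,\qquad\delta_1=\frac{\delta_0}T.$$
Both $T$ and $1/\delta_1$ are at most $U^{O(K)}$.

**Theorem 8.** *Consider Algorithm 1 with $|Q_t|=N$ and Property $\mathcal B(\delta_1)$. For each $t\ge T$, the population $P_t$ is an $\varepsilon$-approximation with probability at least $1-\exp(-m)$. The expected runtime to reach an $\varepsilon$-approximation is $O(NT)$.*

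## 4 Approximation Guarantees for Popular MOEAs

All four algorithms are instances of Algorithm 1. The SMS-EMOA creates one offspring per generation, and the others create $N$. Let $F_1$ be the multiset of non-dominated members of $R_t$. Each algorithm keeps all of $F_1$ if $|F_1|\le N$, and otherwise selects $N$ members of $F_1$. We only need to describe the latter case.

### 4.1 NSGA-II Using the Current Crowding Distance

The NSGA-II sorts $F_1$ by each objective. The ends of each sorted list have infinite crowding distance. For any other individual, each objective contributes the difference between its two neighbors in the list, divided by the range of that objective. In the variant of [KD06, ZD25], also used in [LZZD25], individuals of smallest crowding distance are removed one at a time, and the distances are updated after each removal.

The crowding distance is known to fail for three objectives [ZD24]. For $d=2$, we therefore fold $f_0$ into the other two objectives and let the NSGA-II minimize
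$$h=\big(f_1+(U+1)f_0,\ f_2-(U+1)f_0\big).$$
As in LargeFront, a coarse level makes solutions of different levels incomparable. Theorem 3(a) also holds for $h$.

**Lemma 9.** *Let $d=2$, $0<\delta<1$, and $N\ge8U^2/\delta+3$. Then the NSGA-II with current crowding distance, run on $h$, has Property $\mathcal B(\delta)$.*

Together with Theorem 8, this gives the following guarantee.

**Theorem 10.** *Let $d=2$ and $N\ge8U^2/\delta_1+3$. The NSGA-II with current crowding distance, run on $h$, reaches an $\varepsilon$-approximation in expected runtime $O(NT)$. For the smallest admissible $N$, this is $(m+\log w_{\max})^{O(1/\varepsilon^3)}$.*

### 4.2 NSGA-III

The NSGA-III with $k$ divisions uses $N_r=\binom{k+d}{d}$ reference points, namely the points of the standard simplex in $\mathbb R^{d+1}$ whose coordinates are multiples of $1/k$. Each normalized objective vector is associated with the closest line through the origin and a reference point. The algorithm repeatedly selects an individual from a line that has the fewest selected individuals among the lines with unselected ones.

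In our problem, the ideal point is known in advance to be the origin, and we initialize its estimate accordingly. Normalization then only rescales the objectives. We allow each objective to be divided by any number in $[\frac12,U]$, which may change between generations. This covers the procedure of [BDR19] with threshold $\epsilon_{\rm nad}\ge\frac12$, since all non-zero objective values on the logarithmic scale are at least $\ln2$. An objective that vanishes on all candidates is left unscaled.

**Lemma 11.** *Let $0<\delta<1$, $k\ge12(d+1)^{3/2}U^3/\delta$, and $N\ge N_r$. On the logarithmic scale, the NSGA-III has Property $\mathcal B(\delta)$.*

Again Theorem 8 applies.

**Theorem 12.** *Let $k\ge12(d+1)^{3/2}U^3/\delta_1$ and $N\ge N_r$. On the logarithmic scale, the NSGA-III reaches an $\varepsilon$-approximation in expected runtime $O(NT)$. For the smallest admissible $k$ and $N$, this is $(m+\log w_{\max})^{O(d^4/\varepsilon^3)}$.*

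### 4.3 SMS-EMOA

We use the reference point $(U+1,\dots,U+1)$. The hypervolume $\mathrm{HV}(P)$ is the volume of the set of vectors $u$ with $f(x)\le u\le U+1$ for some $x\in P$. The SMS-EMOA removes an individual whose removal decreases the hypervolume least. Since the hypervolume never decreases, we can use Theorem 5 directly, and a much smaller population suffices. Let
$$N_0=\left\lceil2\big((U+1)/\delta_0\big)^{d+1}\right\rceil.$$
For fixed $d$, this is polynomial in $m$, $\log w_{\max}$, and $1/\varepsilon$.

**Lemma 13.** *Let $N\ge N_0$. Then always $\mathrm{HV}(P_{t+1})\ge\mathrm{HV}(P_t)$. If no member of $P_t$ $\delta_0$-dominates the offspring, then $\mathrm{HV}(P_{t+1})\ge\mathrm{HV}(P_t)+\delta_0^{d+1}/2$.*

This lets us bound the total time, over an infinite run, during which the population is not a good approximation.

**Theorem 14.** *Let $N\ge N_0$. In a run of the SMS-EMOA, the expected number of generations $t\ge0$ in which $P_t$ is not an $\varepsilon$-approximation is at most*
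$$\frac{3NN_0\,m^K}{1-p_c}.$$
*In particular, almost surely all but finitely many populations are $\varepsilon$-approximations. For $N=N_0$, the expected runtime to reach one is $(m+\log w_{\max})^{O(d^3/\varepsilon^3)}$.*

### 4.4 SPEA2

Let $\sigma^j(x)$ be the Euclidean distance in objective space from $x$ to its $j$-th nearest neighbor among the remaining members of $F_1$. The SPEA2 repeatedly removes an individual whose vector $(\sigma^1(x),\sigma^2(x),\dots)$ is lexicographically smallest.

A removed individual always has a close neighbor, but that neighbor may be removed next. The comparison of second-nearest neighbors prevents these losses from adding up within one generation.

**Lemma 15.** *Let $d=2$, $0<\delta<1$, and $N\ge7U^2/\delta$. Then the SPEA2, run on $f$, has Property $\mathcal B(\delta)$.*

A last application of Theorem 8 gives the following result.

**Theorem 16.** *Let $d=2$ and $N\ge7U^2/\delta_1$. The SPEA2 reaches an $\varepsilon$-approximation in expected runtime $O(NT)$. For the smallest admissible $N$, this is $(m+\log w_{\max})^{O(1/\varepsilon^3)}$.*

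## 5 Conclusion and Discussion

We proved that popular MOEAs approximate the whole Pareto front of the multi-objective spanning tree and matroid base problems to any fixed accuracy in polynomial time, whereas the GSEMO can need exponential time. Two effects combine. The helper objective makes local stability imply global quality. The second selection criterion lets a polynomial population represent an exponential front accurately enough to exploit this.

Our exponents are large, so the bounds are not parameter recommendations. For general matroids, no algorithm can be polynomial in $1/\varepsilon$. To see this, take non-negative integers $a(e)$ and the weights $(1+a(e),\,1+a(E)-a(e))$. An $\varepsilon$-approximation with $\varepsilon<1/W$ reveals all values $a(B)$ of bases $B$. However, no randomized algorithm with an independence oracle decides in pseudo-polynomial time whether a given value occurs [DKS24, Theorem 1.3].

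We do not know whether the SPEA2 succeeds for $d\ge3$, or whether the NSGA-II succeeds without updating crowding distances. The penalty model also remains open. Proposition 6 does not show that the algorithms fail there, but it shows that a proof of success would need more than local stability.

## A Proof for Section 2

### Proof of Theorem 3

As on LargeFront [HN09], the population grows faster than it spreads. We first make this precise for an abstract process.

**A growth process.** Start with the set $\{x_1\}\subseteq\{0,1\}^n$. In each step, choose a member uniformly, flip each bit independently with probability $\alpha\in(0,1/n]$, and add the result to the set. Let $X_j$ be the set when it has $j$ members, and let $s=\lfloor2^{n/300}\rfloor$. We claim that a fixed point at Hamming distance at least $n/4$ from $x_1$ lies in $X_s$ with probability at most $2^{-n/8}$.

Any $j$ vertices of the hypercube span at most $\frac j2\log_2j$ edges [Har76]. For $j\le s$, a member of $X_j$ therefore has on average at least $n/2$ neighbors outside $X_j$. So a step adds a new point with probability at least $\frac n2\alpha(1-\alpha)^{n-1}\ge n\alpha/6$.

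Let $Z_j=\sum_{x\in X_j}2^{\operatorname{dist}(x,x_1)}$. A new point requires at least one flipped bit. Hence the expected increase of this sum in one step is at most
$$\frac{Z_j}j\big((1+\alpha)^n-(1-\alpha)^n\big)\le6n\alpha\,\frac{Z_j}j.$$
Conditioning on the step adding a point gives
$$\mathbb E[Z_{j+1}\mid X_j]\le(1+36/j)Z_j\le(1+1/j)^{36}Z_j.$$
Thus $\mathbb E[Z_s]\le s^{36}\le2^{n/8}$, and Markov's inequality proves the claim.

**Part (a).** Let $C=2^{2n+2}$. Take a path with $n$ edges, where edge $j$ has weight $(2^j,C-2^j)$.

Distinct edge sets of equal size have the same $w_1+w_2$ and different $w_1$. Of two sets of different size, the larger has smaller $f_0$ and larger $w_1+w_2$. So all edge sets are pairwise incomparable, under both $f$ and $h$, and the GSEMO is the growth process with $\alpha=1/n$.

The only spanning set is $E$. By Hoeffding's inequality, it has distance at least $n/4$ from the initial solution with probability at least $1-\exp(-n/8)$. The claim now gives (a).

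**Part (b).** Add to each edge $j$ a parallel edge of weight $(C-2^j,2^j)$. A spanning tree is described by the set $J$ of positions at which it uses the original edge. It has $w_1+w_2=nC$ and
$$w_1=C(n-|J|)+2\sum_{j\in J}2^j-\sum_{j=1}^n2^j.$$
These values are distinct, so all trees are pairwise incomparable.

The first tree found replaces the whole population, and afterwards only trees are accepted. Conditional on a mutation producing a tree, each position is switched independently with probability $\alpha=1/(1+(2n-1)^2)\le1/n$. So the sets $J$ follow the growth process.

The tree of original edges has $w_1<2^{n+1}$, and every other spanning set has $w_1\ge C-2^n>2^{2n+1}$. A $2^n$-approximation must therefore contain this tree and, by symmetry, the tree of added edges. One of the two differs from the first tree found in at least $n/2$ positions, so the claim gives (b). ∎

## B Proofs for Section 3

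We use Brualdi's exchange theorem [Bru69]: *if $I$ and $J$ are independent sets of equal size, then there is a bijection $\pi:I\setminus J\to J\setminus I$ such that $I-e+\pi(e)$ is independent for all $e\in I\setminus J$.* It is usually stated for bases, and this form follows by truncating the matroid.

### Proof of Lemma 4

Separating heavy elements and applying Lagrangian relaxation goes back to [RG96], and rounding on a low-dimensional face to [GRSZ14]. Averaging over exchanges, as in Step 5, was used for a single weight in [NW07, RS10].

Divide each $w_i$ by $b_i(B^*)\ge1$, and keep the name $w$ for the result. Then $w(B^*)\le1$ and $w(x)\le W$ for all $x$. Let $\tau=\eta^2/(16d^2)$. Call an element $e$ *heavy* if $\|w(e)\|_\infty>\eta/d$, and *tiny* if $\|w(e)\|_\infty\le\tau$. Tiny elements are not heavy.

**Step 1: Separating heavy from tiny elements.** Since $\|w(B^*)\|_1\le d$, the base $B^*$ has at most $d^2/\eta$ heavy elements. Starting from $B^*$, exchange a heavy element for a tiny one as long as some such exchange yields a base. This increases each weight by at most $(d^2/\eta)\tau\le\eta$ in total.

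Write the resulting base as $H_0\cup B_0$, where $H_0$ is the set of its heavy elements and $B_0$ is the rest. The fundamental circuit of a tiny element outside this base contains no heavy element. Hence $B_0$ spans all tiny elements.

Let $E'$ be the set of non-heavy elements spanned by $B_0$. It contains $B_0$ and all tiny elements. For every basis $B$ of $E'$, the set $H_0\cup B$ is a base of the matroid.

**Step 2: Choosing a weighted sum.** Let $\Pi$ be the convex hull of the incidence vectors of the bases of $E'$, and extend $w$ linearly to $\Pi$. Put $v=w(B_0)$, so that $\|v\|_1\le2d$. Let
$$\Lambda=\{\lambda\in\mathbb R^d:\lambda\ge1,\ \|\lambda\|_1=d+d/\eta\}.$$
By the minimax theorem, the function $\lambda\cdot(w(q)-v)$, minimized over $q\in\Pi$ and maximized over $\lambda\in\Lambda$, has a saddle point $(q,\lambda)$. Its value is at most $0$ because $B_0\in\Pi$. Define the *cost* $c=\lambda\cdot w$. Then $q$ minimizes $c$ on $\Pi$, and $c(x)\ge\|w(x)\|_1$ for all $x$.

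Test the saddle point against the member of $\Lambda$ with $i$-th entry $1+d/\eta$ and all other entries $1$. This gives
$$\frac d\eta\,(w_i(q)-v_i)\le\|v\|_1-\|w(q)\|_1\le2d.$$
Hence $w(q)\le v+2\eta$.

Replace $q$ by a vertex of $\{q'\in\Pi:w(q')=w(q)\}$. The smallest face $G$ of $\Pi$ containing $q$ now has dimension at most $d$. Since $q$ lies in its relative interior, all points of $G$ minimize $c$.

Any two vertices $B,B'$ of $G$ satisfy $|B\setminus B'|\le d$. To see this, take a linear function whose set of minimizers on $\Pi$ is $G$, and a Brualdi bijection $\pi$ from $B\setminus B'$ to $B'\setminus B$. Each exchange $B-e+\pi(e)$ changes the function by a non-negative amount, and these amounts sum to zero. So all these exchanges stay in $G$. Their directions have disjoint supports, so there are at most $\dim G\le d$ of them.

Fix a vertex $B$ of $G$. As $E'$ has no heavy elements, $w(B)\le w(B')+\eta$ for every vertex $B'$ of $G$. Averaging gives $w(B)\le w(q)+\eta$. Thus $B$ is a minimum-cost basis of $E'$ with
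$$w(H_0\cup B)\le w(B^*)+4\eta\le\tfrac32\qquad\text{and}\qquad c(B)\le\tfrac32\|\lambda\|_1\le\frac{2d}\eta.\tag{1}$$

**Step 3: Choosing the reward for rank.** Split $(\tau/2,\tau]$ into $m+1$ half-open intervals of length $\beta=\tau/(2m+2)$. One of them, say $(\theta-\beta,\theta]$, contains no cost $c(e)$ with $e\in E$. We note that
$$\beta\le\eta,\qquad\theta\le\tau\le3m\beta,\qquad2\|\lambda\|_1/\beta\le192\,m(d/\eta)^3.\tag{2}$$

Let $E_s=\{e\in E:c(e)\le s\}$. For $s\le\theta$, all elements of $E_s$ are tiny and hence lie in $E'$. Since $B$ has minimum cost, the fundamental circuit of any $g\in E_s\setminus B$ with respect to $B$ lies in $E_s$. So $B\cap E_s$ is a basis of $E_s$. Define
$$L=B\cap E_\theta,\qquad H=H_0\cup(B\setminus L).$$
Then $L\cup H=H_0\cup B$ is a base, and by (1),
$$|H|\le\frac{d^2}\eta+\frac{c(B)}{\tau/2}\le65(d/\eta)^3\le K.$$

Let $\ell(x)=c(x)-\theta\operatorname{rk}(x)$. If $I$ is a maximal independent subset of $x$, then
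$$\ell(x)\ge\sum_{e\in I}(c(e)-\theta)\ge-\int_0^\theta|I\cap E_s|\,ds,$$
with equality for $x=I=L$. Since $E_s=E_\theta$ for $s\in[\theta-\beta,\theta]$, it follows that
$$\ell(x)-\ell(L)\ge\int_0^\theta\big(\operatorname{rk}(E_s)-|I\cap E_s|\big)\,ds\ge\beta\big(\operatorname{rk}(E_\theta)-|I\cap E_\theta|\big)\ge0.\tag{3}$$

**Step 4: The potential.** Let
$$\varphi(t)=\begin{cases}0&t\le0,\\ t^2/2&0\le t\le1,\\ t-\frac12&t\ge1.\end{cases}$$
This function is convex, its derivative is 1-Lipschitz with values in $[0,1]$, and $t-\frac12\le\varphi(t)\le\max\{t,0\}$. For $j\in\mathbb R$ and $u\in\mathbb R^d$, define
$$\psi(j,u)=\frac{\lambda\cdot u-\theta j-\ell(L)}\beta+\sum_{i=1}^d\varphi\Big(\frac{u_i-w_i(L)}\eta\Big),\qquad\Psi(x)=\psi(\operatorname{rk}(x),w(x)).$$
The function $\psi$ is convex, decreasing in $j$, and increasing in each $u_i$ with slope at most $\lambda_i/\beta+1/\eta\le2\lambda_i/\beta$.

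We have $\Psi(L)=0$, and $\Psi\ge0$ by (3). From $-\theta m\le\ell(L)\le0$ and $\beta\le\eta$, we obtain
$$c(x)-\theta m\le\beta\Psi(x)\le2c(x)+\theta m.\tag{4}$$
With (2) and $c(x)\le\|\lambda\|_1W$, this gives $\Psi(x)\le192m(d/\eta)^3W+3m^2\le3KmW$.

**Step 5: Property (i).** Let $\Psi(x)\ge\frac12$.

Suppose first that a most expensive element $e$ of $x$ has $c(e)>2\theta$. Deleting it decreases $\beta\Psi$ by at least $c(e)-\theta\ge c(e)/2$. By (4), $\beta\Psi(x)\le\frac52m\,c(e)$. So $y=x-e$ satisfies (i).

Otherwise, every $e\in x\cup L$ has $\|w(e)\|_1\le2\tau$. Let $I$ be a maximal independent subset of $x$. Augment the smaller of $I$ and $L$ with elements of the larger. This gives independent sets $I'=I\cup A$ and $L'=L\cup D$ of equal size, where $A\subseteq L\setminus I$, $D\subseteq I\setminus L$, and at least one of $A,D$ is empty. Let $\pi:I'\setminus L'\to L'\setminus I'$ be a Brualdi bijection. Consider the following moves, each applied to $x$.

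| Move | Nominal change $(\Delta j,\Delta u)$ |
|---|---|
| add $g\in A$ | $(1,\ w(g))$ |
| delete $e\in D$ | $(-1,\ -w(e))$ |
| delete $e\in x\setminus I$ | $(0,\ -w(e))$ |
| replace $e\in I'\setminus L'$ by $\pi(e)$ | $(0,\ w(\pi(e))-w(e))$ |

Since $I$ is maximal in $x$, the set $A$ is disjoint from $x$. So there are at most $|A|+|x|\le m$ moves. For each move, the true change of rank is at least $\Delta j$, and the true change of weight is at most $\Delta u$. With $a=(\operatorname{rk}(x),w(x))$, the result $y$ of the move therefore satisfies
$$\Psi(y)\le\psi\big(a+(\Delta j,\Delta u)\big)\le\Psi(x)+\nabla\psi(a)\cdot(\Delta j,\Delta u)+\frac{\|\Delta u\|_2^2}{2\eta^2}.$$

The nominal changes sum to $(|L|,w(L))-a$. By convexity, the gradient terms thus sum to at most $\Psi(L)-\Psi(x)=-\Psi(x)$.

Each element of $x$ is deleted in at most one move, and each element of $L$ is added in at most one. As weights are non-negative,
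$$\sum\|\Delta u\|_2^2\le\sum_{e\in x}\|w(e)\|_2^2+\sum_{g\in L}\|w(g)\|_2^2\le2\tau\big(\|w(x)\|_1+\|w(L)\|_1\big).$$
From $\varphi(t)\ge t-\frac12$ and (3), we get $\|w(x)\|_1\le\|w(L)\|_1+\eta\Psi(x)+d\eta/2$. By (1), $\|w(L)\|_1\le\frac32d$. So the quadratic terms sum to at most
$$\frac{4d+\Psi(x)}{16d^2}\le\frac18+\frac{\Psi(x)}{64}\le\frac{\Psi(x)}2.$$
The changes of $\Psi$ therefore sum to at most $-\Psi(x)/2$. Some move decreases $\Psi$ by at least $\Psi(x)/(2m)$, which proves (i).

**Step 6: Property (ii).** Suppose that $z$ $\delta_0$-dominates $y$. Then
$$\operatorname{rk}(z)\ge\operatorname{rk}(y)\qquad\text{and}\qquad w(z)\le(1+3\delta_0)\,w(y)+\delta_0.\tag{5}$$
The first inequality holds because ranks are integers. The second is immediate on the linear scale. On the logarithmic scale, the original integer weights satisfy
$$w_i(z)\le\exp(\delta_0)\,w_i(y)+\exp(\delta_0)-1.$$
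If $w_i(y)=0$, this forces $w_i(z)=0$. Otherwise the right-hand side is at most $(2\exp(\delta_0)-1)w_i(y)\le(1+3\delta_0)w_i(y)$. Both conclusions are preserved by the rescaling.

The slope bound for $\psi$, together with (4) and (2), now gives
$$\Psi(z)-\Psi(y)\le\frac{2\delta_0}\beta\big(3c(y)+\|\lambda\|_1\big)\le\delta_0\big(6\Psi(y)+18m^2+3Km\big).$$
This is at most $4Km^2\delta_0\max\{\Psi(y),\frac12\}$. Since $4Km^2\delta_0=\frac1{10m}$, (ii) follows.

**Step 7: Property (iii).** Let $\Psi(x)<1$. Then $\ell(x)-\ell(L)<\beta$. By (3) and integrality, $x$ contains a basis of $E_\theta$. So $x$ spans $L$, and $x\cup H$ is spanning.

Each $\varphi$-term is less than $1$, so $w(x)\le w(L)+\frac32\eta$. With (1),
$$w(x\cup H)\le w(B^*)+\tfrac{11}2\eta\le2.$$
By (5), any $z$ that $\delta_0$-dominates $x\cup H$ is spanning and satisfies
$$w(z)\le w(B^*)+\tfrac{11}2\eta+7\delta_0\le w(B^*)+\varepsilon.$$
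Undoing the rescaling gives (iii). ∎

### Proof of Theorem 5

Fix a base $B^*$, take $\Psi$ and $H$ from Lemma 4, and let $x$ minimize $\Psi$ in $P$.

Suppose that $\Psi(x)\ge1$. The solution $y$ from (i) is $\delta_0$-dominated by some $z\in P$. Since $(1-\frac1{5m})\Psi(x)\ge\frac12$, property (ii) gives
$$\Psi(z)\le\big(1+\tfrac1{10m}\big)\big(1-\tfrac1{5m}\big)\Psi(x)<\Psi(x),$$
a contradiction.

Hence $\Psi(x)<1$. As $|H|\le K$, some member of $P$ $\delta_0$-dominates $x\cup H$. By (iii), this member approximates $B^*$. ∎

### Proof of Proposition 6

Take a path of $n+1$ bundles of parallel edges. Each of the first $n$ bundles has two edges, of weights $(1,2)$ and $(2,1)$. The last bundle has an edge of weight $(2n+1+s,\,2n+1-s)$ for $s=0$ and for every integer $s$ with $3n/4\le|s|\le2n$.

A tree with $t$ edges of weight $(2,1)$ and last edge $s$ has weight $(3n+1+v,\,4n+1-v)$, where $v=t+s$. Let $P$ consist of all trees with $t\in\{0,n\}$ and $s\ne0$. Their values $v$ are exactly the integers in $[-2n,n/4]\cup[3n/4,3n]$.

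Every tree with $s\ne0$ has its value in this set. So does every tree with $s=0$ within Hamming distance $n/2$ of $P$, because its $t$ is within $n/4$ of $0$ or $n$. All non-trees are dominated. Thus $P$ is $(n/2,0)$-stable.

A tree with $t=n/2$ and $s=0$ has both weights equal to $7n/2+1$. Every member of $P$ has one weight of at least $15n/4+1\ge\frac{16}{15}(7n/2+1)$. ∎

### Proof of Theorem 8

Fix a base $B^*$, and take $\Psi$ and $H$ from Lemma 4. Let $Y_t=P_0\cup Q_0\cup\dots\cup Q_{t-1}$ and $a_t=\min_{y\in Y_t}\Psi(y)$. For $t\le T$, Property $\mathcal B(\delta_1)$ implies that every member of $Y_t$ is $\delta_0$-dominated by a member of $P_t$. By (ii), there is thus an $x_t\in P_t$ with
$$a_t\le\Psi(x_t)\le\big(1+\tfrac1{10m}\big)\max\{a_t,\tfrac12\}.$$

For $t<T$, define a desired offspring $y_t$ as follows.

- If $a_t\ge\frac12$, let $y_t$ be the neighbor of $x_t$ from (i). Then $\Psi(y_t)\le(1-\frac1{10m})a_t$.
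- If $a_t<\frac12$, then $\Psi(x_t)<1$, and we let $y_t=x_t\cup H$.

Call generation $t$ a *success* if $y_t\in R_t$. Since $a_0\le3KmW$ and $a_t$ never increases, there are at most $S-1$ successes of the first kind. After a success of the second kind, $P_T$ contains a solution that $\delta_0$-dominates $y_t$, and this solution approximates $B^*$ by (iii). So $S$ successes suffice.

If $y_t=x_t$, success is certain. Otherwise each offspring equals $y_t$ with probability at least $(1-p_c)/(3Nm^K)=2p/N$. Regardless of the past, each generation is therefore a success with probability at least $1-\exp(-2p)\ge p$.

The number of successes in $T$ generations thus stochastically dominates a binomial variable with mean $pT\ge2S$. By the Chernoff bound, it is less than $S$ with probability at most $\exp(-pT/8)\le\exp(-2m)$. A union bound over the at most $2^m$ bases proves the claim for $t=T$.

The initial population was arbitrary, so the argument applies to any $T$ consecutive generations. This gives the claim for all $t\ge T$, and an expected number of at most $2T$ generations until the first $\varepsilon$-approximation. ∎

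## C Proofs for Section 4

Every member of $R_t$ is $0$-dominated by a member of $F_1$. For Lemmas 9, 11, and 15, it is thus enough to assume $|F_1|>N$ and to show that each member of $F_1$ is $\delta$-dominated by a survivor. Theorems 10, 12, and 16 then follow from Theorem 8 by taking $\delta=\delta_1$.

### Proof of Lemma 9

We use the averaging argument of [ZD25]. If $h_1$ is constant on $F_1$, then so is $h_2$, and there is nothing to prove.

Otherwise, at each removal at least $N-3$ individuals have finite crowding distance, and these distances sum to at most $4$. So the removed individual has crowding distance at most $4/(N-3)$. The range of $h_1$ is at most $U+(U+1)r\le2U^2$. Hence the two neighbors of the removed individual in the $h_1$-list differ in $h_1$ by at most $8U^2/(N-3)\le\delta$.

Let $y\in F_1$ be removed. Let $z'$ and $z$ be the closest survivors before and after $y$ in the list sorted by increasing $h_1$. They were the neighbors of the last individual removed between them. So $h_1(y)\le h_1(z)\le h_1(y)+\delta$. As $y$ does not dominate $z$, we also have $h_2(z)\le h_2(y)$.

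If $f_0(z)>f_0(y)$, then $h_1(z)\ge h_1(y)+1$. If $f_0(z)<f_0(y)$, then $h_2(z)\ge h_2(y)+1$. Both are impossible. So $f_0(z)=f_0(y)$, and therefore $f(z)\le f(y)+\delta$. ∎

### Proof of Lemma 11

As in [WD23], $N\ge N_r$ ensures that every reference line with an associated individual keeps one. Let $y\in F_1$, and let $z$ be a survivor associated with the same line.

A normalized objective vector has 1-norm at most $2U(d+1)$. Every point of the simplex is within Euclidean distance $\sqrt{d+1}/k$ of a reference point. So each normalized vector is within distance $2U(d+1)^{3/2}/k$ of its line. Undoing the normalization, we obtain a vector $v\ge0$ and numbers $s,s'\ge0$ with
$$\|f(y)-sv\|_\infty\le\zeta,\qquad\|f(z)-s'v\|_\infty\le\zeta,\qquad\text{where }\zeta=\frac{2U^2(d+1)^{3/2}}k\le\frac\delta{6U}.$$

If $s'\le s$ or $f(z)=f(y)$, then $f(z)\le f(y)+2\zeta$, and we are done.

Otherwise, since $y$ does not dominate $z$, there is a $j$ with $f_j(z)<f_j(y)$. Then $(s'-s)v_j\le2\zeta$. Moreover, $f_j(y)$ is non-zero, so $sv_j\ge\ln2-\zeta\ge\frac12$. Hence $s'-s\le4\zeta s$. For every $i$, we conclude that
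$$f_i(z)-f_i(y)\le2\zeta+4\zeta sv_i\le2\zeta+4\zeta(U+\zeta)\le6U\zeta\le\delta.\qquad∎$$

### Proof of Lemma 13

Let $V=(U+1)^{d+1}$, which bounds every hypervolume. We use two standard facts about hypervolume selection (see, e.g., [BF14]). Removing a dominated individual loses no hypervolume. If no individual is dominated, then the loss is at most that of removing the offspring, and it is also at most $V/(N+1)$, because the regions covered by exactly one individual are disjoint. Hence
$$\mathrm{HV}(P_{t+1})\ge\max\big\{\mathrm{HV}(P_t),\ \mathrm{HV}(R_t)-\delta_0^{d+1}/2\big\}.$$

Suppose that no member of $P_t$ $\delta_0$-dominates the offspring $y$. Then $P_t$ covers no point of the cube $f(y)+[0,\delta_0]^{d+1}$, while $y$ covers all of it. So $\mathrm{HV}(R_t)\ge\mathrm{HV}(P_t)+\delta_0^{d+1}$. ∎

### Proof of Theorem 14

Call a generation a *gain* if the hypervolume increases by at least $\delta_0^{d+1}/2$. By Lemma 13, a run has at most $2V/\delta_0^{d+1}\le N_0$ gains.

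If $P_t$ is not an $\varepsilon$-approximation, then it is not $(K,\delta_0)$-stable, by Theorem 5. So some $y$ at Hamming distance between $1$ and $K$ from a member of $P_t$ is $\delta_0$-dominated by no member. The offspring equals $y$ with probability at least $\alpha=(1-p_c)/(3Nm^K)$, and then the generation is a gain. Summing over all generations gives
$$\alpha\sum_{t\ge0}\Pr[P_t\text{ is not an }\varepsilon\text{-approximation}]\le\mathbb E[\text{number of gains}]\le N_0.\qquad∎$$

### Proof of Lemma 15

Let $\rho=\delta/3$. Partition $F_1$ into at most $r+1\le U$ *layers* according to $f_0$. Different layers are at distance at least $1>\rho$. Order each layer by the key $f_1-f_2\in[-U,U]$. Along this order, $f_1$ increases and $f_2$ decreases. So the distance between two members of a layer is at most the difference of their keys, and it strictly increases when one key moves away from the other.

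We can cover $[-U,U]$ by at most $7U/\delta$ intervals of length $\rho$. Among more than $N$ individuals, two lie in the same layer and the same interval. Hence every removed individual $x$ has $\sigma^1(x)\le\rho$.

Fix $u\in F_1$. We show that one of the following statements holds throughout the truncation.

1. In its layer, $u$ lies weakly between two remaining individuals $a,a'$ at distance at most $2\rho$ from each other, where $a=a'$ is allowed.
2. The individual $u$ is within distance $3\rho$ of an individual that is never removed.

At the end, either statement provides a survivor within distance $\delta$ of $u$, which proves the lemma.

Initially, statement 1 holds with $a=a'=u$. Statement 2, once true, remains true. So assume statement 1, with $a$ and $a'$ chosen as close to $u$ as possible. It can only be affected by the removal of some $x\in\{a,a'\}$ with $\sigma^1(x)>0$. In this case, all remaining objective vectors are distinct.

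Let $y$ be a nearest neighbor of $x$. By the lexicographic minimality of $x$, we have $\sigma^1(y)=\sigma^1(x)\le\rho$ and $\sigma^2(x)\le\sigma^2(y)$.

If $\sigma^2(y)>\rho$, then $y$ has no neighbor within distance $\rho$ once $x$ is removed. So $y$ is never removed. It is within distance $2\rho+\rho$ of $u$, and statement 2 holds.

Otherwise, $x$ has a second-nearest neighbor $y'\ne y$ at distance $\sigma^2(x)\le\rho$. Suppose that $y'$ lies on the same side of $x$ as $y$. Then $y$ lies strictly between $x$ and $y'$, so both are at distance less than $\sigma^2(x)$ from $y$. This gives $\sigma^2(y)<\sigma^2(x)$, a contradiction. Hence $y$ and $y'$ lie on opposite sides of $x$, at distance at most $2\rho$ from each other. By the choice of $a$ and $a'$, the individual $u$ lies between them, and statement 1 still holds. ∎
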